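\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\de}{\mathsf{h}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\allowdisplaybreaks

\begin{document}
\title{Dimensionality Reduction Followed by Gaussian Vector Quantization Is Optimal Among All Convex-Cell Quantizers of Compressed Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning, vector quantized compressed sensing (VQCS) compresses a model update by taking a reduced number of Gaussian random measurements and quantizing them with a codebook designed for a white Gaussian vector. This paper proves that, in high dimension and under optimal reconstruction, no quantizer with convex cells that is chosen independently of the measurement matrix can do better. The competitors include all nearest-neighbor, scalar, transform, tree-structured and noise-shaping quantizers. The result holds at every rate, for any number of devices, and for memoryless updates that are not purely discrete, with arbitrary dependence across devices. It gives the optimal aggregation error and the optimal dimensionality reduction ratios in single-letter form. The key step is a new dimension-free entropy inequality for strongly log-concave vectors, which goes in the direction opposite to Costa's concavity of entropy power and is tight when some coordinates are quantized equally and the others are discarded. Two design laws follow: a source-independent relation between the optimal bit depth and the error, and the exact high-rate error and number of measurements for sparse updates.
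\end{abstract}

\section{Introduction}
In federated learning (FL), wireless devices train a common model by repeatedly sending updates to a parameter server (PS) \cite{McMahan}. The updates are long and the uplinks are slow, so often less than one bit is available per entry. For this regime, Oh, Jeon, Chen and Saad \cite{FedVQCS} proposed FedVQCS, a framework built on vector quantized compressed sensing (VQCS). Each device sparsifies and normalizes its update and multiplies it by a Gaussian matrix with a reduced number of rows. The product is a white Gaussian vector whatever the update was. One codebook, designed to minimize the mean squared error (MSE) of such a vector, can therefore serve all devices.

This architecture contains two decisions that have been supported only by experiments and upper bounds. The first is to give up measurements in exchange for resolution. The second is to minimize the MSE of the measurements, although the PS cares about the MSE of the update after nonlinear recovery. A device could instead keep more measurements, spread its bits unevenly, shape the quantization noise, or train its cells for the end-to-end error. We prove that none of this helps as long as the cells are convex.

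\subsection{Prior Works}
The cost of quantizing random measurements was discussed in \cite{GFR}, and distortion bounds for scalar and vector quantizers were given in \cite{Dai,Shirazinia}. The tradeoff between bit depth and number of measurements was studied for scalar quantizers in \cite{Laska}. Kamilov, Goyal and Rangan \cite{Kamilov} numerically optimized scalar quantizers with interval cells under message passing. They found that the quantizer with the smallest measurement MSE need not have the smallest recovery error. Noise shaping \cite{Gunturk} also departs from the measurement-MSE criterion. Quantizers with disconnected cells \cite{Boufounos} form a different class, which is not treated here.

The closest results are due to Kipnis, Reeves and Eldar \cite{KRE} and Kipnis and Reeves \cite{KR}. They showed that random Gaussian and spherical codebooks act like additive Gaussian noise, so that the error of these particular codes follows from the theory of the Gaussian linear model \cite{GuoVerdu,ReevesPfister,BKMMZ}. For one device, this is essentially the achievability half of our main theorem. The error of any given scalar quantizer follows from the formula of Barbier \emph{et al.} \cite{BKMMZ}, which requires the measurements to be processed separately. In \cite{FedVQCS}, the reduction ratio is selected by minimizing an upper bound that assumes a known support. To our knowledge, no matching converse over convex-cell vector quantizers was available, even for one device and a Gaussian source.

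\subsection{Contributions}
This paper supplies that converse. Its contributions are as follows.
\begin{itemize}
\item We determine the smallest aggregation error attainable with convex-cell quantizers and show that VQCS attains it (Theorem~\ref{thm:main}). The result includes the regimes with first-order phase transitions, which are typical of sparse updates.
\item We prove a sharp entropy inequality for strongly log-concave vectors (Theorem~\ref{thm:entropy}). It bounds from below the second derivative that Costa's inequality \cite{Costa} bounds from above.
\item We compute the information delivered by an arbitrary convex-cell quantizer, with no product structure assumed (Theorem~\ref{thm:formula}). It depends on the quantizer only through a function of one variable.
\item We derive the optimal bit depth and the exact high-rate behavior (Corollaries~\ref{cor:depth} and~\ref{cor:high}).
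\end{itemize}
Several tools come from earlier work. The proof of Theorem~\ref{thm:formula} is a pathwise version of the adaptive interpolation of \cite{BarbierMacris,BKMMZ}. It uses the Hamilton--Jacobi viewpoint of \cite{Mourrat} and continuous-time information identities as in \cite{Reeves}. The Brascamp--Lieb bound on posterior covariances was applied to information under the heat flow in \cite{KO}, and the comparison of minimizers by submodularity is due to Topkis \cite{Topkis}.

Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:main} states the main theorem. Sec.~\ref{sec:analysis} proves it, Sec.~\ref{sec:param} optimizes the parameters, and Sec.~\ref{sec:conclusion} concludes. Longer proofs are in the appendices.

\section{System Model}\label{sec:model}
We consider one communication round with a fixed number $K$ of devices and let the update dimension $N$ grow. Logarithms are natural. We write $H$ for entropy, $\de$ for differential entropy, $\imath$ for information density, and $\bv n$ for a standard Gaussian vector independent of everything else. Inequalities between vectors are coordinatewise. Table~\ref{tab} lists the main symbols.

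\begin{table}[h]
\centering
\caption{Main symbols}\label{tab}
\begin{tabular}{|c|l|}
\hline
$\bv T$, $\bv x_k$ & Global update, and normalized local update of device $k$\\ \hline
$C_k$ & Link budget in nats per entry\\ \hline
$\bar\delta_k$, $\delta_k$ & Available and retained measurements per entry\\ \hline
$J_k$ & Transmitted cell index\\ \hline
$h_k$, $g_{\delta,c}$ & Profiles of a general quantizer and of a VQCS quantizer\\ \hline
$\cI$, $\cE$ & Single-letter mutual information and minimum MSE\\ \hline
\end{tabular}
\end{table}

\subsection{Quantized Compressed Sensing of Model Updates}
Device $k$ holds $\bv X_k\in\R^N$, and the PS wants to estimate $\bv T\in\R^N$.

{\bf Assumption 1:} The $N$ rows of $(\bv T,\bv X_1,\ldots,\bv X_K)$ are independent and identically distributed (IID) copies of $(T,X_1,\ldots,X_K)$, where $\E T^2<\infty$, $\E X_k^2=1$, and no $X_k$ has a purely atomic law.

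The dependence within a row is arbitrary. For example, if $G_k$ is an entry of the raw update of device $k$, then $T$ can be a weighted sum of the $G_k$, and $X_k$ can be a multiple of the sparsified entry $G_k1\{|G_k|>\theta_k\}$.

Let $\bv x_k=\bv X_k/\|\bv X_k\|$, or a fixed unit vector if $\bv X_k=\bv 0$. The available measurements are $\bv y_k=\bv A_k\bv x_k$, where $\bv A_k\in\R^{M_k\times N}$ has IID $\mathcal N(0,1)$ entries and $M_k/N\to\bar\delta_k\in(0,\infty)$. The matrices are independent of each other and of the source. The setting of \cite{FedVQCS} has $\bar\delta_k=1$.

A quantizer is a finite Borel partition of $\R^{M_k}$ that does not depend on the matrices. It may depend on the source law. Device $k$ sends the index $J_k$ of the cell containing $\bv y_k$. The quantizers \emph{meet the budget} $C=(C_1,\ldots,C_K)\ge0$ if the $k$th has at most $e^{NC_k+o(N)}$ cells. The PS knows $J=(J_k)_k$ and $\bv A=(\bv A_k)_k$, so its smallest error is
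\begin{equation}
D_N=\frac1N\E\big\|\bv T-\E[\bv T\mid J,\bv A]\big\|^2 .
\end{equation}

\subsection{The Quantizer Design Problem}
A quantizer is \emph{regular} if all its cells are convex. Nearest-neighbor encoding is regular for every codebook, every quadratic metric and any additive codeword penalties. Convexity is preserved by affine preimages and intersections. Hence scalar quantizers with interval cells are regular, as are the usual transform, product, tree-structured and residual quantizers. So is $\Sigma\Delta$ quantization, because a given output sequence imposes only linear inequalities on the input.

A \emph{VQCS scheme with parameters $(\delta,C)$}, where $0<\delta_k\le\bar\delta_k$, is the following regular quantizer. Device $k$ keeps $\delta_kN+o(N)$ measurements and ignores the rest. It splits them into subvectors of equal length, with both the length and the number of subvectors tending to infinity. Each subvector is mapped to its nearest neighbor in a codebook whose rate per entry tends to $C_k/\delta_k$ and whose MSE per entry tends to $e^{-2C_k/\delta_k}$. Such codebooks exist by Shannon's theorem. In the notation of \cite{FedVQCS}, the reduction ratio is $1/\delta_k$ and the bit depth is $Q_k=C_k/(\delta_k\log2)$.

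The problem is to find the infimum of $\liminf_N D_N$ over all regular quantizers that meet the budget $C$.

\section{Optimality of VQCS}\label{sec:main}
\subsection{The Single-Letter Formula}
For $r\in[0,\infty)^K$ and $\lambda\ge0$, consider the scalar observations
\[
\sqrt{r_k}X_k+W_k\quad(1\le k\le K),\qquad \sqrt\lambda\,T+W_0,
\]
with independent standard Gaussian noises. Let $\cI(r,\lambda)$ be their mutual information with $(T,X_1,\ldots,X_K)$, and let $\cE(r,\lambda)$ be the minimum MSE (MMSE) of $T$ given them. We omit $\lambda$ when it is zero.

Both functions are continuous, and $\cE$ is nonincreasing in every argument. By the I-MMSE relation \cite{GSV}, $\partial_\lambda\cI=\cE/2$ and $\partial_{r_k}\cI$ is half the MMSE of $X_k$. The latter is nonincreasing in every $r_j$, so $\cI$ is submodular in $r$. Assumption~1 gives $I(X_k;X_k)=\infty$. By lower semicontinuity of mutual information, $\cI\to\infty$ whenever some $r_k\to\infty$.

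For a bounded function $h:(0,1]\to[0,\infty)$, define
\[
h^*(r)=\sup_{0<d\le1}\{h(d)-rd/2\},\qquad r\ge0 .
\]
This function is nonnegative, bounded and Lipschitz. For $c\ge0$, let $g_{0,c}\equiv c$ and
\begin{equation}\label{eq:g}
g_{\delta,c}(d)=\frac\delta2\log(1+\gamma d),\qquad \gamma=e^{2c/\delta}-1,\qquad \delta>0 .
\end{equation}
Finally, define
\begin{align}
\Psi_{\delta,C}(r,\lambda)&=\cI(r,\lambda)+\sum_{k=1}^K g_{\delta_k,C_k}^*(r_k),\\
D^\star(C)&=\min\big\{\cE(r):\ 0\le\delta\le\bar\delta,\ r\text{ minimizes }\Psi_{\delta,C}(\cdot,0)\big\}.\label{eq:Dstar}
\end{align}
Since $c+\frac\delta2\log d\le g_{\delta,c}(d)\le c$, the map $(\delta,r)\mapsto g^*_{\delta,c}(r)$ is continuous, also at $\delta=0$. Therefore
\begin{equation}\label{eq:compact}
\big\{(\delta,r,\lambda):\ 0\le\delta\le\bar\delta,\ 0\le\lambda\le1,\ r\text{ minimizes }\Psi_{\delta,C}(\cdot,\lambda)\big\}\ \text{ is compact.}
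\end{equation}
In particular, the minimum in \eqref{eq:Dstar} is attained.

For $\delta,c>0$, the quantity $-2(g^*_{\delta,c})'(r)$ equals $\delta/r-1/\gamma$ clipped to $[0,1]$. The MMSE of $X_k$ lies in $(0,1)$ when $r_k>0$. So when all $\delta_k,C_k$ are positive, $\Psi_{\delta,C}(\cdot,0)$ has the same minimizers as
\begin{equation}\label{eq:explicit}
\cI(r)+\sum_{k=1}^K\Big(\frac{r_k}{2\gamma_k}-\frac{\delta_k}{2}\log r_k\Big),\qquad \gamma_k=e^{2C_k/\delta_k}-1 .
\end{equation}
For $K=1$ this is, up to a constant, the replica potential of the Gaussian linear model \cite{GuoVerdu,ReevesPfister}.

\subsection{Main Result}
\begin{thm}\label{thm:main}
Let Assumption~1 hold and let $C\ge0$.

(a) Every sequence of regular quantizers that meets the budget $C$ satisfies $\liminf_N D_N\ge D^\star(C)$.

(b) Let $\delta$ attain the minimum in \eqref{eq:Dstar}, with any zero component $\delta_k$ replaced by $\bar\delta_k$. If $C_k'>C_k$ for all $k$, then every VQCS scheme with parameters $(\delta,C')$ satisfies $\limsup_N D_N\le D^\star(C)$.
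\end{thm}
\begin{IEEEproof}
See Sec.~\ref{sec:converse} for (a) and Appendix~\ref{app:ach} for (b).
\end{IEEEproof}

Letting $C'\downarrow C$ slowly with $N$ in (b) gives a VQCS scheme that meets the budget $C$ and has $D_N\to D^\star(C)$. Thus $D^\star$ is the distortion-rate function of regular quantization, and VQCS attains it. The search over all convex partitions reduces to the choice of one reduction ratio per device.

{\bf Remark 1 (Comparison with FedVQCS):} The group-wise aggregation and sparse recovery of \cite{FedVQCS} form a particular estimator, and (a) bounds every estimator. The devices of \cite{FedVQCS} share their matrices. This makes no difference if $T=\sum_kT_k$ with independent pairs $(T_k,X_k)$. In that case the posterior factorizes given the matrices, and $D_N$ is a sum of single-device errors. Theorem~\ref{thm:main} then holds for any coupling of the matrices, and each device can find its optimal ratio locally.

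{\bf Remark 2 (Limits of the result):} Theorem~\ref{thm:main} does not cover nonconvex cells, cells adapted to the matrix, or shared matrices with dependent updates. Part (b) uses the posterior mean, and we make no claim that it can be computed efficiently.

\section{Analysis of Regular Quantizers}\label{sec:analysis}
We first prove the entropy inequality. We then show that it constrains a profile that determines the information delivered by a quantizer, and we compare this profile with \eqref{eq:g}. The following standard facts are used.
\begin{itemize}
\item[(F1)] Let $\bv\Sigma_t$ be the covariance of $\bv U\in L^2$ given $\sqrt t\,\bv U+\bv n$ and any side information. The conditional mutual information has $t$-derivative $\frac12\E\tr\bv\Sigma_t$ \cite{GSV}. If $\bv U$ has all moments, then $\frac{\rm d}{{\rm d}t}\E\tr\bv\Sigma_t=-\E\tr\bv\Sigma_t^2$ \cite{Payaro}.
\item[(F2)] If a density is a log-concave function times $e^{-\|\bv y\|^2/(2v)}$, then $\operatorname{Var}f\le v\,\E\|\nabla f\|^2$ for smooth $f$, and the covariance is at most $v\bv I$. Convolutions of log-concave functions are log-concave \cite{BL}.
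\item[(F3)] The negative part of a conditional information density has mean at most $1$. If $J$ takes at most $n$ values, then $\E[1/\PP(J\mid\cdot)]\le n$ under any conditioning. Hence $-\log\PP(J\mid\cdot)>\log n+a$ with probability at most $e^{-a}$.
\end{itemize}

\subsection{An Entropy Inequality for Convex Cells}
A function $f$ is \emph{quasi-convex} if $f(d_2)\le\max\{f(d_1),f(d_3)\}$ whenever $d_1<d_2<d_3$. For $m>0$, let $\cH(m)$ be the set of nondecreasing concave functions $h:(0,1]\to[0,\infty)$ such that
\begin{itemize}
\item[(P1)] $h\ge g_{m,h(1)}$;
\item[(P2)] $h(d)/\log(1+\gamma d)$ is quasi-convex in $d$ for every $\gamma>0$.
\end{itemize}

\begin{thm}\label{thm:entropy}
Let the density of $\bv Y\in\R^M$ be a log-concave function times the standard Gaussian density, and let
\[
\eta(d)=\de\big(\sqrt{1-d}\,\bv Y+\sqrt d\,\bv n\big)-\de(\bv Y),\qquad 0<d\le1 .
\]
Then $\eta\in\cH(M)$. Moreover, unless $\eta$ is constant, on $(0,1)$ we have $\eta'>0$ and
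\begin{equation}\label{eq:reverse}
\frac{\eta(d)}{d\,\eta'(d)}\ \ge\ \varphi\Big(-\frac{d\,\eta''(d)}{\eta'(d)}\Big),\qquad
\varphi(b)=\frac{-\log(1-b)}{b}=\sum_{i\ge0}\frac{b^i}{i+1}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $\bv V=\sqrt{1-d}\,\bv Y+\sqrt d\,\bv n$ and $\bv B=\bv I-\Cov(\bv Y\mid\bv V)/d$. The density of $\bv Y$ given $\bv V$ is a log-concave function times $e^{-\|\bv y\|^2/(2d)}$. By (F2), the eigenvalues of $\bv B$ lie in $[0,1)$. By the chain rule,
\begin{equation}\label{eq:eta}
\eta(d)=\frac M2\log(2\pi ed)-\de(\bv Y\mid\bv V).
\end{equation}
Apply the Gaussian maximum-entropy bound to \eqref{eq:eta}. Also differentiate \eqref{eq:eta} twice, using (F1) with $t=(1-d)/d$. This gives
\begin{equation}\label{eq:three}
2\eta\ge-\E\log\det(\bv I-\bv B),\qquad 2d\,\eta'=\E\tr\bv B,\qquad -2d^2\eta''=\E\tr\bv B^2 .
\end{equation}
So $\eta$ is nonnegative, nondecreasing and concave. By Cauchy--Schwarz, $\eta''\le-2(\eta')^2/M$, which says that $e^{2\eta/M}$ is concave. This is Costa's inequality \cite{Costa}. Since $e^{2\eta/M}\ge1$, we obtain $e^{2\eta(d)/M}\ge1-d+d\,e^{2\eta(1)/M}$, which is (P1).

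Because $\bv B^2\preceq\bv B$, \eqref{eq:three} shows that $d\,\eta'(d)$ is nondecreasing. Together with concavity, this implies that $\eta'$ vanishes either everywhere or nowhere. In the first case (P2) is immediate, so assume the second.

Give each eigenvalue $b$ of $\bv B$ the weight $b$, average over $\bv V$, and divide by $\E\tr\bv B$. Since $\bv B\succeq0$, this defines a probability measure on $[0,1)$. By \eqref{eq:three}, its mean is $a=-d\,\eta''/\eta'$, and the mean of $\varphi$ under it is at most $\eta/(d\,\eta')$. As $\varphi$ is convex, Jensen's inequality proves \eqref{eq:reverse}.

To obtain (P2), regard $y=\eta/(d\,\eta')\ge1$ as a function of $\tau=\log d$. By \eqref{eq:reverse},
\[
\frac{{\rm d}y}{{\rm d}\tau}=1-y+ya\ \le\ 1-y+y\,\varphi^{-1}(y).
\]
The right side is locally Lipschitz in $y\in[1,\infty)$. The same ratio formed from $\log(1+\gamma d)$ is $y_\gamma=\varphi(\gamma d/(1+\gamma d))$, and it satisfies this relation with equality. By the comparison principle for differential inequalities, once $y\le y_\gamma$, the same holds at all larger $\tau$. The $\tau$-derivative of $\log[\eta(d)/\log(1+\gamma d)]$ is $1/y-1/y_\gamma$. It therefore stays nonnegative once it is nonnegative, which proves (P2).
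\end{IEEEproof}

Equality holds in \eqref{eq:reverse} if $\bv Y$ has independent Gaussian coordinates, $m$ of variance $1/(1+\gamma)$ and $M-m$ of variance $1$, because then $\eta=\frac m2\log(1+\gamma d)$. This law describes $m$ equally resolved coordinates and $M-m$ discarded ones. Since $m$ is arbitrary, all reduction ratios occur as extremal cases.

\subsection{Information Delivered by a Regular Quantizer}
We need a slightly larger class of sources. Call a sequence $(\bv T,\bv x_1,\ldots,\bv x_K)$, with unit vectors $\bv x_k$, \emph{admissible} if it is independent of the matrices and can be coupled with an array $(\bv T^\circ,\bv X_1^\circ,\ldots,\bv X_K^\circ)$ satisfying Assumption~1 so that
\[
\E\|\bv T-\bv T^\circ\|^2+\sum_k\E\|\sqrt N\bv x_k-\bv X_k^\circ\|^2=o(N).
\]
The functions $\cI$ and $\cE$ then refer to the law of a row of this array. The source of Sec.~\ref{sec:model} is admissible by the law of large numbers.

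Write $\bv A_k=\bv A_k(1)$, where the $\bv A_k(t)$ are independent matrix Brownian motions, independent of the source. Put $\bv v_k(s)=(\bv A_k(1)-\bv A_k(1-s))\bv x_k$. This is a standard Brownian motion, independent of the source, that ends at $\bv v_k(1)=\bv y_k$. The \emph{profile} of quantizer $k$ is the random function
\[
h_{k,N}(d)=-\frac1N\log\PP\big(J_k\mid\bv v_k(1-d)\big),\qquad 0<d\le1 .
\]
It measures the uncertainty about the index when the measurements are known up to variance $d$. By (F3), these variables are uniformly integrable when there are $e^{O(N)}$ cells.

\begin{lem}\label{lem:profile}
For regular quantizers with $e^{O(N)}$ cells, every subsequential limit in distribution of $(h_{k,N}(d))_{d\in\mathbb Q\cap(0,1]}$ extends almost surely to a function $h_k\in\cH(\bar\delta_k)$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:profile}.
\end{IEEEproof}

The limit can be random, because different cells can have different shapes. Let $\bv T_\lambda=\sqrt\lambda\,\bv T+\bv n$ and
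\[
L_N(\lambda)=\frac1N\,\imath\big(\bv T,\bv x_1,\ldots,\bv x_K\,;\,J,\bv A,\bv T_\lambda\big).
\]
Then $N(L_N(\lambda)-L_N(0))$ is a conditional information density with mean $I(\bv T;\bv T_\lambda\mid J,\bv A)$.

\begin{thm}\label{thm:formula}
Consider an admissible source and regular quantizers with $e^{O(N)}$ cells. Every subsequence has a further subsequence along which the variables $h_{k,N}(d)$ and $L_N(\lambda)$, for rational $d$ and $\lambda$, converge jointly in distribution. Almost surely, the limit satisfies
\begin{equation}\label{eq:formula}
L(\lambda)=\min_{r\ge0}\Big\{\cI(r,\lambda)+\sum_{k=1}^K h_k^*(r_k)\Big\}.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:formula}.
\end{IEEEproof}

\subsection{Comparison of Profiles}
For bounded functions $a,b:(0,1]\to[0,\infty)$, say that \emph{$b$ dominates $a$ at $r$} if
\[
b^*(s)-a^*(s)\ge b^*(r)-a^*(r)\qquad\text{for all }0\le s\le r .
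\]
For fixed $r$, this relation is transitive.

\begin{lem}\label{lem:compare}
(i) If $b-a$ is nondecreasing, then $b$ dominates $a$ at every $r$.

(ii) If $h\in\cH(m)$, $c\ge h(1)$ and $r\ge0$, then $g_{\delta,c}$ dominates $h$ at $r$ for some $\delta\in[0,m]$.

(iii) If the vector $r$ minimizes $\Psi_a=\cI(\cdot,\lambda)+\sum_ka_k^*$ and each $b_k$ dominates $a_k$ at $r_k$, then $\Psi_b=\cI(\cdot,\lambda)+\sum_kb_k^*$ has a minimizer that is at least $r$.
\end{lem}
\begin{IEEEproof}
(i) Let $s\le r$. We claim that $[b(d_1)-rd_1/2]+[a(d_2)-sd_2/2]\le b^*(s)+a^*(r)$ for all $d_1,d_2$. If $d_1\ge d_2$, exchanging $r$ and $s$ does not decrease the left side. If $d_1<d_2$, exchanging $a$ and $b$ does not decrease it. After either exchange the bound is clear. Taking suprema proves (i).

(ii) The difference $g_{\delta,c}-g_{\delta,h(1)}$ is nondecreasing, so by (i) we may assume $c=h(1)$. The case $c=0$ is trivial. Let $\delta$ be the smallest number in $[0,m]$ with $g^*_{\delta,c}(r)\le h^*(r)$. It exists by (P1) and continuity. It suffices to show that $g^*_{\delta,c}\ge h^*$ on $[0,r]$. This is clear if $\delta=0$. Otherwise, by continuity, it suffices to show the same for $g=g_{\delta',c}$ with $0<\delta'<\delta$.

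Such a $g$ has $g^*(r)>h^*(r)$. Suppose that $g^*(s)<h^*(s)$ for some $s<r$. Choose $d_1,d_2$ with
\[
g(d_1)-rd_1/2>h^*(r),\qquad h(d_2)-sd_2/2>g^*(s).
\]
Then $h(d_1)<g(d_1)$ and $h(d_2)>g(d_2)$. Next use $h^*(r)\ge h(d_2)-rd_2/2$ and $g^*(s)\ge g(d_1)-sd_1/2$, and add the two displayed inequalities. This gives $(r-s)(d_2-d_1)>0$. Thus $h/g$ is below $1$ at $d_1$, above $1$ at $d_2>d_1$, and equal to $1$ at $d=1$. This contradicts (P2).

(iii) Let $r'$ minimize $\Psi_b$. Submodularity of $\cI$, and domination in the coordinates with $r_k'<r_k$, give
\[
\Psi_b(r\vee r')-\Psi_b(r')\le\Psi_a(r)-\Psi_a(r\wedge r')\le0 .
\]
So $r\vee r'$ also minimizes $\Psi_b$.
\end{IEEEproof}

\subsection{Proof of the Converse}\label{sec:converse}
Pass to a subsequence along which $D_N$ tends to its lower limit $D$ and Theorem~\ref{thm:formula} applies. By (F1), $I(\bv T;\bv T_\lambda\mid J,\bv A)\le\lambda ND_N/2$. Hence (F3) and Fatou's lemma give
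\begin{equation}\label{eq:upper}
\E[L(\lambda)-L(0)]\le\lambda D/2\qquad\text{for rational }\lambda>0 .
\end{equation}
Fix an outcome of the limit and a vector $c\ge(h_k(1))_k$. If $r$ attains the minimum in \eqref{eq:formula}, then
\[
L(\lambda)-L(0)\ge\cI(r,\lambda)-\cI(r,0)\ge\lambda\,\cE(r,\lambda)/2 .
\]
By Lemma~\ref{lem:profile} and Lemma~\ref{lem:compare}(ii) and (iii), there are $\delta\le\bar\delta$ and a minimizer $r'\ge r$ of $\Psi_{\delta,c}(\cdot,\lambda)$. We have $\cE(r,\lambda)\ge\cE(r',\lambda)$. By \eqref{eq:compact} and the continuity of $\cE$,
\begin{equation}\label{eq:pathwise}
\liminf_{\lambda\downarrow0}\frac{2(L(\lambda)-L(0))}{\lambda}\ge D^\star(c).
\end{equation}
By (F3), $h_k(1)\le C_k$ almost surely, so we can take $c=C$. Fatou's lemma and \eqref{eq:upper} now give $D\ge D^\star(C)$. This proves Theorem~\ref{thm:main}(a).

{\bf Remark 3 (Side messages and entropy coding):} An arbitrary extra message of $o(N)$ bits changes $I(\bv T;\bv T_\lambda\mid J,\bv A)$ by $o(N)$, so the converse is unaffected. This covers the scaling factors sent in \cite{FedVQCS}. Next, suppose that there are $e^{O(N)}$ cells and only $H(J_k)\le NC_k$ is required. Then $\E h_k(1)\le C_k$. Taking $c=(h_k(1))_k$ in \eqref{eq:pathwise} and applying Jensen's inequality bounds $D$ below by the lower convex envelope of $D^\star$ at $C$. Switching among VQCS schemes with a shared coin approaches this envelope.

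\section{Parameter Optimization}\label{sec:param}
In this section $K=1$, $T=X_1$ and $C>0$. Then $\cE$ is positive and strictly decreasing. An optimal $\delta$ is positive, because $\delta=0$ gives $r=0$ and every $\delta>0$ gives $r>0$. By \eqref{eq:explicit}, every minimizer satisfies
\begin{equation}\label{eq:stat}
r=\frac{\delta\gamma}{1+\gamma\cE(r)},\qquad\text{equivalently}\qquad \frac r\gamma=\delta-r\,\cE(r).
\end{equation}

\subsection{Optimal Bit Depth}
Away from phase transitions, the optimal bit depth depends on the source only through the error that is reached.

\begin{cor}\label{cor:depth}
Suppose that some $\delta<\bar\delta$ is optimal and that $\Psi_{\delta,C}(\cdot,0)$ has a unique minimizer. Let $Q=C/(\delta\log2)$ and $\gamma=4^Q-1$. Then
\begin{equation}\label{eq:depth}
D^\star(C)=\frac{(1+\gamma)\log(1+\gamma)-\gamma}{\gamma^2}.
\end{equation}
\end{cor}
\begin{IEEEproof}
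Let $r$ be the minimizer and $d=\cE(r)\in(0,1)$. By \eqref{eq:stat},
\[
r=2g_{\delta,C}'(d)=\frac{2C\gamma}{(1+\gamma d)\log(1+\gamma)} .
\]
At fixed $C$ and $d$, the $\gamma$-derivative of the last expression vanishes exactly when $\gamma(1+\gamma d)=(1+\gamma)\log(1+\gamma)$, which is \eqref{eq:depth}. Suppose that it does not vanish. Then an arbitrarily small change of $\delta$ strictly increases $g'_{\delta,C}$ on a fixed neighborhood of $d$. The change in the potential therefore has a negative derivative on a fixed neighborhood of $r$. By uniqueness and \eqref{eq:compact}, the new minimizers lie in this neighborhood, so they exceed $r$. This contradicts optimality.
\end{IEEEproof}

For example, depths of one, two and three bits correspond to normalized errors of about $0.283$, $0.130$ and $0.051$. The right side of \eqref{eq:depth} is always below $1/2$. So when the optimal error is at least $1/2$, an optimal design either keeps all available measurements or sits at a phase transition.

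\subsection{Optimal Number of Measurements for Sparse Updates}
\begin{cor}\label{cor:high}
Suppose that $r\,\cE(r)=p+O(r^{-a})$ as $r\to\infty$, where $a>0$ and $0<p<\bar\delta$. This holds for a Bernoulli--Gaussian source with a fraction $p<\bar\delta$ of nonzero entries. Let
\[
w(r)=\cI(r)-\frac p2\log r,\qquad \xi=\max\Big\{1,\ \frac2p\Big(w(\infty)-\inf_{r>0}w(r)\Big)\Big\}.
\]
Then, as $C\to\infty$, the optimal error and every optimal $\delta$ satisfy
\[
D^\star(C)=\Big(\frac{e^\xi}{\xi}+o(1)\Big)\frac{2C}{p}\,e^{-2C/p},\qquad
\delta=p+(\xi+o(1))\frac{p^2}{2C}.
\]
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:high}.
\end{IEEEproof}

At high rate, an update with $S=pN$ nonzero entries should thus be measured only slightly more than $S$ times. By \eqref{eq:stat}, a fixed $\delta$ gives an error of order at least $e^{-2C/\delta}$. Hence a rule that uses $2S\log(N/S)$ measurements, as in \cite{FedVQCS} with one device per group, loses a factor of at least $2\log(N/S)$ in the exponent. That rule is motivated by tractable recovery, which is not imposed here.

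\section{Conclusion}\label{sec:conclusion}
We have shown that dimensionality reduction followed by MSE-optimal Gaussian vector quantization is asymptotically optimal among all regular quantizers of Gaussian measurements, at every rate and for any number of devices with dependent updates. The reason is an entropy inequality for convex cells whose equality cases include every reduction ratio. Two questions remain open. One is the optimal regular quantizer when the PS must run in polynomial time. The other is the optimal design when devices with dependent updates share one matrix.

\appendices
\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}
We drop the index $k$ and ignore cells of probability zero. Let $\phi_d$ be the $\mathcal N(\bv0,d\bv I)$ density, and let
\[
f_j^d(\bv v)=\PP(\bv v+\sqrt d\,\bv n\in\text{cell }j).
\]
Given $J=j$, the vector $\bv y$ satisfies the hypothesis of Theorem~\ref{thm:entropy}. Let $\eta_j$ be the corresponding function.

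Fix $d$ and put $\bv v=\bv v(1-d)$, so that $Nh_N(d)=-\log f_J^d(\bv v)$. We can write $\bv v=\sqrt{1-d}\,(\sqrt{1-d}\,\bv y+\sqrt d\,\bv n)$. On cell $j$, the density of $\bv y$ given $\bv v$ and $J=j$ is $\phi_d(\bv y-\bv v)/f_j^d(\bv v)$. So \eqref{eq:eta} gives
\[
\E[Nh_N(d)\mid J]=\eta_J(d)+\tfrac12\E\big[\|\bv y-\bv v\|^2/d-M\ \big|\ J\big].
\]
The last term is $O(\sqrt M)$ in $L^1$.

For $d<1$, the density of $\bv v$ given $J=j$ is proportional to $f_j^d\phi_{1-d}$, and $f_j^d$ is log-concave. Also $\nabla\log f_J^d(\bv v)=\E[\bv y-\bv v\mid\bv v,J]/d$. By (F2), $\E\operatorname{Var}(Nh_N(d)\mid J)\le M/d$. For $d=1$ this variance is zero. Hence $h_N(d)-\eta_J(d)/N\to0$ in $L^1$.

By Theorem~\ref{thm:entropy}, $\eta_J/N\in\cH(M/N)$. The conditions that define $\cH(m)$ are preserved under pointwise limits with $m\to\bar\delta$, so the limit satisfies them at rational points. Being concave and nondecreasing, it extends continuously to $(0,1]$, and the extension lies in $\cH(\bar\delta)$.

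\section{Proof of Theorem~\ref{thm:formula}}\label{app:formula}
Let $\bv z_k(r)=r\sqrt N\bv x_k+\bv b_k(r)$, where the $\bv b_k$ are independent standard Brownian motions. For $\cS\subseteq\{1,\ldots,K\}$, let $NL_N(\cS,r,\lambda)$ be the information density between the source and
\[
O(\cS,r,\lambda)=\big((J_k,\bv A_k)_{k\in\cS},\ (\bv z_k(r_k))_{k\le K},\ \bv T_\lambda\big).
\]
Its mean is $O(N)$, so $L_N(\cS,r,\lambda)$ is bounded in $L^1$ by (F3). We pass to a subsequence along which these variables and the profiles converge jointly in distribution at all rational arguments. We will replace the quantizers by Gaussian observations, one device at a time.

\subsection{Gaussian Observations}
We first show that
\begin{equation}\label{eq:stable}
L_N(\emptyset,r,\lambda)\to\cI(r,\lambda)\quad\text{in probability.}
\end{equation}
Stack the vectors $\sqrt{Nr_k}\,\bv x_k$ and $\sqrt\lambda\,\bv T$ into $\bv U\in\R^n$, where $n=(K+1)N$, and let $\bv U^\circ$ be its IID counterpart. Let $p$, $p^\circ$ and $\tilde p$ be the densities of $\bv U+\bv n$, $\bv U^\circ+\bv n$ and $\bv U^\circ+\sqrt{1+\epsilon}\,\bv n$. The inequality $\|\bv a+\bv b\|^2/(1+\epsilon)\le\|\bv a\|^2+\|\bv b\|^2/\epsilon$ gives
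\[
\tilde p(\bv U+\bv n)\ge(1+\epsilon)^{-n/2}e^{-\|\bv U-\bv U^\circ\|^2/(2\epsilon)}\,p^\circ(\bv U^\circ+\bv n).
\]
The ratio $(\tilde p/p)(\bv U+\bv n)$ has mean $1$. Hence $\log p(\bv U+\bv n)\ge\log p^\circ(\bv U^\circ+\bv n)-n\epsilon/2-o_P(N)$. The same holds with $\bv U$ and $\bv U^\circ$ exchanged. Since $\epsilon$ is arbitrary, the two information densities differ by $o_P(N)$, and the law of large numbers proves \eqref{eq:stable}.

We also need the following consequence for the law $\mu$ of $\bv x_k$.
\begin{itemize}
\item[(S)] For every $a>0$ there are $\rho>0$ and sets $G_N$ with $\mu(G_N)\to1$ such that $\mu(G_N\cap B)\le e^{-aN}$ for every ball $B$ of radius $2\rho$.
\end{itemize}
To prove it, write
\[
\imath(\bv x_k;\bv z_k(r))=-\log\int e^{\sqrt N\bv b_k(r)\cdot(\bv x'-\bv x_k)-Nr\|\bv x'-\bv x_k\|^2/2}\,\mu({\rm d}\bv x').
\]
Restrict the integral to the ball $B(\bv x_k,r^{-1/2})$ and apply Jensen's inequality. This bounds the expression above by $-\log\mu(B(\bv x_k,r^{-1/2}))+N/2+O_P(\sqrt N)$. By \eqref{eq:stable} and the unboundedness of $\cI$, for large $r$ the set $G_N=\{\bv x:\mu(B(\bv x,r^{-1/2}))\le e^{-aN}\}$ has probability tending to $1$. So (S) holds with $4\rho=r^{-1/2}$.

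\subsection{Reduction to One Device}
Fix $k\in\cS$, a rational $\lambda$, and a rational vector $r^0$ with $r_k^0=0$. Let $\Xi=O(\cS\setminus\{k\},r^0,\lambda)$, and drop the index $k$. The process $\bv A(\cdot)$ is independent of $(\bv x,\Xi)$. For scalar $r\ge0$, put
\[
\ell_N=-\frac1N\log\PP(J\mid\bv A,\Xi),\qquad i_N(r)=\frac1N\imath(\bv x;\bv z(r)\mid\Xi).
\]
By the chain rule, these are the increments of $L_N(\cS\setminus\{k\},r^0,\lambda)$ caused by adding $k$ to the set and by raising $r_k^0$ to $r$, respectively. We will prove that their limits satisfy
\begin{equation}\label{eq:one}
\ell=\inf_{r\in\mathbb Q,\,r\ge0}\{i(r)+h^*(r)\}\quad\text{almost surely.}
\end{equation}
There are countably many such identities. Applying them once for each device, and then using \eqref{eq:stable} and continuity, gives \eqref{eq:formula}.

We enlarge $\Xi$ by an independent variable $\zeta$, uniform on $[0,N^{-1/2}]$, and by the observation $\sqrt{N\zeta}\,\bv x+\bv n$. This changes $N\ell_N$ and $Ni_N(r)$ by conditional information densities of mean at most $\sqrt N/2$. By (F3), the limits are unchanged. Fix $\kappa$ such that $M$, $I(\bv x;\Xi)$ and the logarithm of the number of cells are all at most $\kappa N$.

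\subsection{The Interpolation Equation}
For $\theta=(t,s,r)\ge0$ with $t+s<1$, let $\mathcal F_\theta$ be generated by $\Xi$ and by the paths of $\bv A$, $\bv v$ and $\bv z$ up to times $t$, $s$ and $r$. We have $\bv y=\bv A(t)\bv x+\bv v(s)+\bv w$, where $\bv w\sim\mathcal N(\bv0,(1-t-s)\bv I)$ is independent of $(\bv x,\mathcal F_\theta)$. Define
\begin{align*}
\Phi_N(\theta)&=i_N(r)-\frac1N\log\PP(J\mid\mathcal F_\theta)\\
&=-\frac1N\log\int f_J^{1-t-s}\big(\bv A(t)\bv x'+\bv v(s)\big)\,e^{\sqrt N\bv z(r)\cdot(\bv x'-\bv x)}\,\PP({\rm d}\bv x'\mid\Xi).
\end{align*}
Let $\langle\cdot\rangle$ denote expectation given $(J,\mathcal F_\theta)$, and set
\[
\bv u=\frac{\bv w}{1-t-s},\qquad \bv m=\langle\bv x\rangle,\qquad \bv\Gamma=\langle\bv x\bv x^{\sf T}\rangle-\bv m\bv m^{\sf T},\qquad q_N=\|\bv m\|^2,\qquad \beta_N=\frac{\|\langle\bv u\rangle\|^2}{2N}.
\]
The estimates below are uniform on compact sets of parameters.

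For each $j$, $\PP(J=j\mid\mathcal F_\theta)$ is a positive martingale in $t$. Its stochastic logarithm has integrand $\langle\bv u\bv x^{\sf T}\rangle$, evaluated at $J=j$, with respect to $\bv A(t)$. By Girsanov's theorem, this integrand is also the drift of $\bv A(t)$ given $J=j$. The same holds in $s$, with $\langle\bv u\rangle$ and $\bv v(s)$. By It\^o's formula, the drifts of $\Phi_N$ along the $t$, $s$ and $r$ directions are, respectively,
\begin{equation}\label{eq:drifts}
-\frac{\|\langle\bv u\bv x^{\sf T}\rangle\|_F^2}{2N},\qquad-\beta_N,\qquad\frac{\|\bv x-\bv m\|^2}{2}.
\end{equation}
The martingale term in the $r$ direction is $N^{-1/2}\int(\bv x-\bv m)\cdot{\rm d}\bv b$. All three martingale terms have variance $O(1/N)$. The first two drifts are bounded in absolute value by $\langle\|\bv u\|^2\rangle/(2N)$, which is at most $\kappa/(2(1-t-s))$ plus a term that vanishes in $L^2$.

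By (F1), $\partial_r\E\tr\bv\Gamma=-N\E\|\bv\Gamma\|_F^2$ for each value of $\zeta$. Both sides depend on $r$ and $\zeta$ only through $r+\zeta$, and $0\le\tr\bv\Gamma\le1$. Averaging over $\zeta$ gives $\E\|\bv\Gamma\|_F^2\le N^{-1/2}$ at every $\theta$. This has three consequences.
\begin{itemize}
\item We have $\|\langle\bv u(\bv x-\bv m)^{\sf T}\rangle\|_F^2\le\langle\|\bv u\|^2\rangle\|\bv\Gamma\|_{\rm op}$. So the first drift in \eqref{eq:drifts} is $-q_N\beta_N+o(1)$ in $L^1$.
\item We have $\|\bv x-\bv m\|^2=1-q_N-2\bv m\cdot(\bv x-\bv m)$ and $\E(\bv m\cdot(\bv x-\bv m))^2\le\E\|\bv\Gamma\|_{\rm op}$. So the third drift is $(1-q_N)/2+o(1)$ in $L^2$.
\item If $\theta'\ge\theta$ has posterior mean $\bv m'$, then $q_N(\theta')-q_N(\theta)\ge2\bv m\cdot(\bv m'-\bv m)$. The right side is a conditional expectation of $2\bv m\cdot(\bv x-\bv m)$, so it vanishes in $L^2$.
\end{itemize}

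Pass to a further subsequence along which $(\Phi_N(\theta),q_N(\theta))$, for all rational $\theta$, also converge jointly with the earlier variables. Almost surely, the limit $\Phi$ extends to a locally Lipschitz function, and the limit $q$ extends to a function with values in $[0,1]$ that is nondecreasing in each coordinate. Between rational points $\theta\le\theta'$ that differ only in $r$, the slope of $\Phi$ lies between $(1-q(\theta'))/2$ and $(1-q(\theta))/2$. In particular, $\Phi$ is concave in $r$.

Next take a rational rectangle $[t_1,t_2]\times[s_1,s_2]$ at a rational $r$. Up to $o(1)$ in $L^1$,
\begin{align*}
\int_{s_1}^{s_2}[\Phi_N(t_1,s,r)-\Phi_N(t_2,s,r)]\,{\rm d}s&=\iint q_N\beta_N,\\
\int_{t_1}^{t_2}[\Phi_N(t,s_1,r)-\Phi_N(t,s_2,r)]\,{\rm d}t&=\iint\beta_N .
\end{align*}
Since $\E|\Phi_N(\theta)-\Phi_N(\theta')|\le O(\|\theta-\theta'\|)+o(1)$, the left sides are approximated by rational Riemann sums and pass to the limit. The variables $\beta_N$ are nonnegative and bounded in $L^2$. By the third consequence above, the first limiting integral therefore lies between $q(t_1,s_1,r)$ and $q(t_2,s_2,r)$ times the second.

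At almost every point, $\Phi$ is differentiable and the monotone function $q$ is continuous. Shrinking rational squares and segments to such a point gives
\begin{equation}\label{eq:pde}
\partial_t\Phi=q\,\partial_s\Phi,\qquad\partial_r\Phi=(1-q)/2\qquad\text{almost everywhere.}
\end{equation}
Finally, $(\bv v(\cdot),J)$ is independent of $(\bv x,\Xi,\bv z(\cdot))$, so $\Phi(0,s,r)=h(1-s)+i(r)$. In particular, $i$ is concave and Lipschitz.

\subsection{Solution of the Equation}
Fix an outcome and a rational $\epsilon\in(0,1)$. Put $t_0=1-\epsilon$ and $h_\epsilon(d)=h(\epsilon+t_0d)$ for $d\in[0,1]$. We claim that
\begin{equation}\label{eq:hopf}
\Phi(t_0,0,0)=\inf_{r\ge0}\{i(r)+h_\epsilon^*(r)\}.
\end{equation}
Let $R:[0,1]\to[0,\infty)$ be smooth and nonincreasing. Let a superscript $\alpha$ denote averaging over $\theta+[0,\alpha]^3$ with a smooth kernel. For $\tau\in[0,t_0]$, solve
\[
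t=t_0-\tau,\qquad\dot s=q^\alpha(t,s,r),\qquad\dot r=R\big(1-q^\alpha(t,s,r)\big)/t_0,
\]
with $(s(0),r(0))$ uniform on $[0,\omega]^2$ and $\omega+2\alpha<\epsilon/2$. The sum $t+s$ does not increase, so the paths stay in a fixed compact part of the domain. The vector field has nonnegative divergence in $(s,r)$. By Liouville's formula, $(s(\tau),r(\tau))$ has density at most $\omega^{-2}$.

Put $d(\tau)=1-q^\alpha$ along the path. By \eqref{eq:pde},
\[
\frac{\rm d}{{\rm d}\tau}\Phi^\alpha=\frac{R(d)\,d}{2t_0}+e_\alpha,\qquad e_\alpha=q^\alpha(\partial_s\Phi)^\alpha-(q\,\partial_s\Phi)^\alpha .
\]
As $\alpha\to0$, $e_\alpha\to0$ in $L^1$ on compact sets. By the density bound, the average of $\int|e_\alpha|\,{\rm d}\tau$ over the paths tends to zero. Let $\alpha\to0$ and then $\omega\to0$. We obtain functions $d:[0,t_0]\to[0,1]$ for which, with arbitrarily small error,
\begin{equation}\label{eq:sumrule}
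\Phi(t_0,0,0)=h_\epsilon(\overline d)+i\big(\overline{R(d)}\big)-\tfrac12\overline{R(d)\,d}+o(1),
\end{equation}
where a bar denotes the average over $\tau$.

Taking $R$ constant proves ``$\le$'' in \eqref{eq:hopf}. For the other direction, note that $h_\epsilon$ is continuous, concave and nondecreasing by Lemma~\ref{lem:profile}. Let $\hat h$ be a Bernstein polynomial of $h_\epsilon$ with uniform error at most $\epsilon'$. It is also concave and nondecreasing, so we can take $R=2\hat h'$. Then $\hat h(d)-R(d)d/2=\hat h^*(R(d))$, and hence
\[
h_\epsilon(d)-R(d)d/2\ge h_\epsilon^*(R(d))-2\epsilon'.
\]
By Jensen's inequality for $h_\epsilon$ and $i$, the right side of \eqref{eq:sumrule} is at least the average of $i(R(d))+h_\epsilon^*(R(d))$, minus $2\epsilon'+o(1)$. This proves \eqref{eq:hopf}.

We have $h^*(r)\le h_\epsilon^*(r)\le h^*(r)+r\epsilon/2$. So $\Phi(1-\epsilon,0,0)$ tends to the right side of \eqref{eq:one} as $\epsilon\to0$.

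\subsection{Removal of the Smoothing}
It remains to show that $\Phi(1-\epsilon,0,0)\to\ell$ in $L^1$. This needs an argument because cells can be exponentially thin. Put $\bv A'=\bv A(1-\epsilon)$, $\bv A''=\bv A-\bv A'$ and $O=(J,\bv A',\Xi)$. The variable $N(\Phi_N(1-\epsilon,0,0)-\ell_N)$ is a conditional information density with mean
\[
\Delta=I(\bv A'';J\mid\bv A',\Xi)=I(\bv A'';O).
\]
By (F3), Fatou's lemma and bounded convergence, it suffices to prove that
\begin{equation}\label{eq:fine}
\limsup_N\Delta/N\le2\,\E[h(\epsilon)-h(0+)].
\end{equation}

Let $\bv x^1=\bv x$, and let $\bv x^2$ be a conditionally independent copy of $\bv x$ given $(O,\bv A'')$. Each pair $(\bv A\bv x^l,J)$ has the law of $(\bv y,J)$. We have $I(\bv A'';O,\bv x)=H(J\mid\bv A'\bv x)=N\E h_N(\epsilon)$. Conditional independence gives $I(\bv A'';\bv x^1,\bv x^2\mid O)\le2I(\bv A'';\bv x\mid O)$. Together these yield
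\begin{equation}\label{eq:two}
\Delta\le2N\E h_N(\epsilon)-I(\bv A'';O,\bv x^1,\bv x^2).
\end{equation}

Apply Gram--Schmidt to $\bv x^1,\bv x^2$ to get orthonormal vectors $\bv e_1,\bv e_2$, completing the pair measurably if $\bv x^2=\pm\bv x^1$. Put $\rho_l=\bv x^l\cdot\bv e_l$, so that $\rho_1=1$. Given $a>0$, take $\rho\le1$ and $G_N$ from (S). If $\rho_2<\rho$, then $\bv x^2$ is within $2\rho$ of $\bv x^1$ or $-\bv x^1$. So the event $\{\rho_2<\rho,\ \bv x^2\in G_N\}$ has probability at most $2e^{-aN}$ under $\mu\otimes\mu$. Also $I(\bv x^1;\bv x^2)\le I(\bv x;\Xi)+H(J)\le2\kappa N$. Data processing for relative entropy, applied to this event, gives
\begin{equation}\label{eq:apart}
\limsup_N\PP(\rho_2<\rho)\le2\kappa/a .
\end{equation}

Let $\mathcal K_1$ be generated by $(O,\bv x^1,\bv x^2)$, and let $\mathcal K_2$ also include $\bv A''\bv e_1$. By data processing and the chain rule,
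\begin{equation}\label{eq:chain}
I(\bv A'';O,\bv x^1,\bv x^2)\ge\sum_{l=1}^2\E\,\KL\big(\operatorname{law}(\bv A''\bv e_l\mid\mathcal K_l)\,\big\|\,\mathcal N(\bv0,\epsilon\bv I)\big).
\end{equation}
The vector $\bv A\bv x^l=\bv c_l+\rho_l\bv A''\bv e_l$ lies in cell $J$, and $\bv c_l$ and $\rho_l$ are $\mathcal K_l$-measurable.

We use the following bound. If $\bv Y\sim\nu$ is supported in cell $j$ and $\bv Y'=\bv Y+\sqrt\sigma\,\bv n$, then
\begin{equation}\label{eq:KL}
\KL\big(\nu\,\|\,\mathcal N(\bv c,v\bv I)\big)\ge\E[-\log f_j^\sigma(\bv Y')]-\frac{M\sigma}{2v}.
\end{equation}
To prove it, assume that the left side is finite. Apply Gibbs' inequality with the trial density $\phi_\sigma(\cdot-\bv Y')/f_j^\sigma(\bv Y')$ on the cell. It gives $\de(\bv Y\mid\bv Y')\le\de(\sqrt\sigma\,\bv n)+\E\log f_j^\sigma(\bv Y')$, that is, $\de(\bv Y)\le\de(\bv Y')+\E\log f_j^\sigma(\bv Y')$. A second use of Gibbs' inequality gives $\de(\bv Y')\le\E[-\log\phi_v(\bv Y-\bv c)]+M\sigma/(2v)$. These two bounds prove \eqref{eq:KL}.

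Apply \eqref{eq:KL} conditionally on $\mathcal K_l$, on the event $\{\rho_l\ge\rho\}$, with $\bv Y=\bv A\bv x^l$, $v=\rho_l^2\epsilon$ and a rational $\sigma>0$. Put $P=\PP(J\mid\bv Y')$. Then
\[
-\log f_J^\sigma(\bv Y')\ge-\log P-f_J^\sigma(\bv Y')/P,\qquad-\log P\le\kappa N+e^{-\kappa N}/P .
\]
The last term in each inequality has mean at most $1$ in absolute value, and $\E[-\log P]=N\E h_N(\sigma/(1+\sigma))$. So each term in \eqref{eq:chain} is at least
\[
N\E h_N\Big(\frac\sigma{1+\sigma}\Big)-\kappa N\,\PP(\rho_2<\rho)-\frac{\kappa N\sigma}{2\rho^2\epsilon}-2 .
\]
Insert this and \eqref{eq:apart} into \eqref{eq:two}. Letting $N\to\infty$, then $\sigma\to0$, and then $a\to\infty$ proves \eqref{eq:fine}. This establishes \eqref{eq:one} and the theorem.

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:ach}
Let $(\delta^0,r)$ attain \eqref{eq:Dstar}, and let $\delta$ be $\delta^0$ with its zero components replaced. Put $R_k=C_k'/\delta_k$. The derivative of $g_{\delta_k,C_k'}$ strictly exceeds that of $g_{\delta_k^0,C_k}$ on $[0,1]$. So there is $\epsilon>0$ such that $b_k=(1-\epsilon)g_{\delta_k,C_k'}$ has $b_k-g_{\delta_k^0,C_k}$ nondecreasing for all $k$. By Lemma~\ref{lem:compare}(i) and (iii), $\cI+\sum_kb_k^*$ has a minimizer $r'\ge r$.

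It suffices to construct one estimator with the required error. For each device, the PS sets aside a fraction $\epsilon+o(1)$ of the subvectors, and we call the rest the main part. The reserved part will replace the auxiliary observation $\bv T_\lambda$ of Theorem~\ref{thm:formula}, which the PS does not have.

\subsection{Profile of the Main Part}
Drop $k$. Let $\bv y\in\R^m$ be the main measurements and $\hat{\bv y}$ their quantized version, so that $m/N\to(1-\epsilon)\delta$. The rate-distortion bound gives $H(J)\ge mR-o(N)$. With (F3), every limiting profile therefore has $h(1)=b(1)$ almost surely. By (P1), applied in dimension $m$, we get $h\ge b$.

Conversely, for $d<1$,
\[
\E\|\bv v(1-d)-(1-d)\hat{\bv y}\|^2=m(1-d)\big(d+(1-d)e^{-2R}+o(1)\big).
\]
The Gaussian rate-distortion bound then gives
\[
H(J\mid\bv v(1-d))=H(J)-I(J;\bv v(1-d))\le mR+\frac m2\log\big(d+(1-d)e^{-2R}\big)+o(N).
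\]
This says that $\E h(d)\le b(d)$. Hence $h=b$ almost surely.

\subsection{The Reserved Part}
Now let $\bv A$, $\bv y\in\R^m$ and $\hat{\bv y}$ refer to the reserved rows. Let $\bv e=\hat{\bv y}/\|\hat{\bv y}\|$, or a fixed unit vector if $\hat{\bv y}=\bv0$, and let $\chi=\bv e\cdot\bv y/\|\bv y\|$. A union bound over spherical caps gives $\chi\le\sqrt{1-e^{-2R}}+o_P(1)$. On the other hand, $\|\bv y-\hat{\bv y}\|^2\ge\|\bv y\|^2(1-\chi_+^2)$, and the left side has mean $m(e^{-2R}+o(1))$. Hence $\chi\to\sqrt{1-e^{-2R}}$ in probability.

Write $\bv A=\bv y\bv x^{\sf T}+\tilde{\bv A}(\bv I-\bv x\bv x^{\sf T})$, where $\tilde{\bv A}$ is an independent Gaussian matrix. The PS can compute
\[
\hat{\bv S}=\bv A^{\sf T}\bv e=(\bv e\cdot\bv y-\bv x\cdot\bv G)\,\bv x+\bv G,\qquad\bv G=\tilde{\bv A}^{\sf T}\bv e .
\]
Restoring $k$, we conclude that $\E\|\hat{\bv S}_k-\bv S_k\|^2=o(N)$, where $\bv S_k=\alpha_k\bv X_k+\bv G_k$ and $\alpha_k^2=\epsilon\delta_k(1-e^{-2R_k})>0$. The $\bv G_k$ are standard Gaussian vectors, independent of each other, of the source and of the main matrices.

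\subsection{The Estimator}
Write $X=(X_1,\ldots,X_K)$, and let $S$ be the corresponding row of $(\bv S_1,\ldots,\bv S_K)$. Functions are applied to arrays row by row. Let $f$ be a real trigonometric polynomial. Gaussian smoothing multiplies each frequency by a nonzero constant, so there is a trigonometric polynomial $\psi$ with $\E[\psi(S)\mid X]=f(X)$. Put $B=\sup|\psi|$ and $\bv T'=\psi(\hat{\bv S})$.

Since $\psi$ is Lipschitz, $(\bv T',\bv x_1,\ldots,\bv x_K)$ is admissible for the main part, with single-letter target $\psi(S)$. The PS can generate $\bv T_\lambda'=\sqrt\lambda\,\bv T'+\bv n$. Let $O$ denote the main indices and matrices, and let $\hat{\bv T}=\E[\bv T'\mid O,\bv T_\lambda']$ for a rational $\lambda>0$.

Apply Theorem~\ref{thm:formula} to this source. The limit $L$ is deterministic, since $h_k=b_k$. By Jensen's inequality, $L_N(\lambda)-L_N(0)\le2\lambda B^2+2B\sqrt{\lambda/N}\,\|\bv n\|$. With (F3), this shows that the means converge as well. Let $\cE_f(r)$ be the MMSE of $f(X)$ in the scalar model. Since $r'$ attains $L(0)$, (F1) gives
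\begin{equation}\label{eq:Tprime}
\limsup_N\frac{\E\|\bv T'-\hat{\bv T}\|^2}{N}\le\frac{2(L(\lambda)-L(0))}{\lambda}\le\E\operatorname{Var}(\psi(S)\mid X)+\cE_f(r').
\end{equation}

Let $\bv\varepsilon=\psi(\bv S)-f(\bv X)$. Given $(\bv X,O)$, its entries are independent and centered, and each lies in an interval of length $2B$. The entries of $\hat{\bv T}$ are bounded by $B$, and
\[
I(\bv\varepsilon;\hat{\bv T}\mid\bv X,O)\le I(\bv T';\bv T_\lambda'\mid\bv X,O)\le\lambda NB^2/2 .
\]
Hoeffding's lemma and the Donsker--Varadhan formula, combined as in \cite{XuRaginsky}, give $|\E[\bv\varepsilon\cdot\hat{\bv T}]|\le N\sqrt\lambda B^3$. Replace $\bv T'$ by $f(\bv X)+\bv\varepsilon$ in \eqref{eq:Tprime}, at a cost of $o(1)$, and expand the square. Using $r'\ge r$, we get
\[
\limsup_N\frac1N\E\|f(\bv X)-\hat{\bv T}\|^2\le\cE_f(r)+2\sqrt\lambda B^3 .
\]

Let $f_0(X)=\E[T\mid X]$. Given $\bv X$, the estimator is independent of $\bv T$, so
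\[
\E\|\bv T-\hat{\bv T}\|^2=N\,\E\operatorname{Var}(T\mid X)+\E\|f_0(\bv X)-\hat{\bv T}\|^2 .
\]
Let $\lambda\to0$, and then let $f\to f_0$ in $L^2$, which is possible because trigonometric polynomials are dense. The quantizers do not depend on $\lambda$ or $f$. Therefore
\[
\limsup_ND_N\le\E\operatorname{Var}(T\mid X)+\cE_{f_0}(r)=\cE(r)=D^\star(C).
\]

\section{Proof of Corollary~\ref{cor:high}}\label{app:high}
First let $X_1$ be $\mathcal N(0,1/p)$ with probability $p$ and zero otherwise. If the component is revealed, the MMSE is $p/(p+r)$. Let $f_0$ and $f_1$ be the weighted output densities of the zero and nonzero components. The additional error from not knowing the component is at most $r^{-1}\int y^2\sqrt{f_0(y)f_1(y)}\,{\rm d}y$. This is $O(r^{-5/4})$, because $\sup f_1=O(r^{-1/2})$. So the hypothesis holds with $a=1/4$.

In general, $w'(r)=O(r^{-1-a})$, so $w(\infty)$ exists and $\inf w$ is finite. Put
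\[
\xi_0=\frac2p\big(w(\infty)-\inf w\big),\qquad\Lambda=\frac{2C}p,\qquad\delta=p\Big(1+\frac z\Lambda\Big).
\]
Then $\log(1+\gamma)=\Lambda-zp/\delta$. The potential \eqref{eq:explicit} and the condition \eqref{eq:stat} become
\begin{equation}\label{eq:scaled}
F(r)=w(r)-\frac{pz}{2\Lambda}\log r+\frac r{2\gamma},\qquad\frac r\gamma=\frac{pz}\Lambda+O(r^{-a}).
\end{equation}

Fix $z>\xi_0$. Then $\gamma\sim e^{\Lambda-z}$, and $F(\gamma/\Lambda)\to w(\infty)-pz/2<\inf w$. On the other hand, $F\ge\inf w-o(1)$ on $(0,e^{\sqrt\Lambda}]$. So every minimizer exceeds $e^{\sqrt\Lambda}$ for large $C$, and \eqref{eq:scaled} gives
\begin{equation}\label{eq:asym}
r\sim\frac{pz}{\Lambda}e^{\Lambda-z},\qquad\cE(r)\sim\frac{e^z}{z}\Lambda e^{-\Lambda}.
\end{equation}
Letting $z\downarrow\xi$ proves the upper bound on $D^\star(C)$.

Now let $(\delta,r)$ be optimal for each $C$. By the upper bound, $r\ge ce^\Lambda/\Lambda$ for some $c>0$. Then \eqref{eq:scaled} gives $c/p\le(z+o(1))e^{-zp/\delta}$. Since $p/\delta\ge p/\bar\delta$, the number $z$ eventually stays in a compact subset of $(0,\infty)$. Hence \eqref{eq:asym} holds again.

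Along a subsequence with $z\to z_0$, we have $F(r)\to w(\infty)-pz_0/2$, while $F(s)\to w(s)$ for every fixed $s>0$. Because $r$ minimizes $F$, it follows that $z_0\ge\xi_0$. Among positive $z\ge\xi_0$, the function $e^z/z$ has its unique minimum at $\xi$. Comparing \eqref{eq:asym} with the upper bound forces $z_0=\xi$, which proves both assertions.

\end{document}
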